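\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The least degree of a rational lower bound\\ for the smallest singular value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The explicit lower bounds of Yu and Gu, Zou, and Xu for the smallest singular value $\sigma_n$ of an $n\times n$ complex matrix are square roots of rational functions of the entries. For $n\geqslant3$, none of them stays within a constant factor of $\sigma_n$. We prove that, for fixed $\kappa>1$ and $n\to\infty$, the least degree of such a formula that is always within a factor $\kappa$ is $(1+o(1))\,n\log n/\arccosh\kappa$. For $\kappa=1+\varepsilon$ with $0<\varepsilon\leqslant1$, the least degree is $n\min\{n,\varepsilon^{-1/2}\}$ up to a factor $O(\log^5(n/\varepsilon))$. For degree at most $2\lambda n$ with $\lambda\geqslant1$ fixed, the best factor has order $n^{1/(2\lfloor\lambda\rfloor)}$.
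\end{abstract}

\section{Introduction}

Write $M_n$ $(n\geqslant2)$ for the complex matrices of order $n$. For a nonsingular $A\in M_n$, we denote the conjugate transpose by $A^H$, the singular values by $\sigma_1\geqslant\cdots\geqslant\sigma_n>0$, and the Frobenius norm by $\|A\|_F$. Yu and Gu \cite{YG} proved that
\[
\sigma_n\geqslant l=|\det A|\left(\frac{n-1}{\|A\|_F^2}\right)^{(n-1)/2}.
\]
Zou \cite{Zou} fed this bound back into the formula and obtained
\[
\sigma_n\geqslant l_0=|\det A|\left(\frac{n-1}{\|A\|_F^2-l^2}\right)^{(n-1)/2}.
\]
Lin and Xie \cite{LX} replaced $l_0$ by the least positive root $a$ of $x^2(\|A\|_F^2-x^2)^{n-1}=|\det A|^2(n-1)^{n-1}$. Xu \cite{Xu} used $l_0^2$ as a shift. In terms of the function
\[
\Psi(x)=\left(l_0^2+\det(A^HA-l_0^2I_n)\left(\frac{n-1}{\|A\|_F^2-x^2-(n-1)l_0^2}\right)^{n-1}\right)^{1/2},
\]
the two bounds in \cite{Xu} are $l_1=\Psi(l_0)$ and the least positive fixed point $b$ of $\Psi$. Repeated shifting gives a sequence that converges to $\sigma_n$ for each $A$ \cite{Xu2}.

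The quantities $l^2,l_0^2,l_1^2$ are rational functions of the entries, and each substitution produces a formula of higher degree. Nevertheless, for $n\geqslant3$, the five bounds $l,l_0,a,l_1,b$ can all be arbitrarily small while $\sigma_n=1$ (Example \ref{ex1}). How large must the degree be before a formula is accurate for every matrix?

Let $\kappa>1$. A \emph{rational bound with loss $\kappa$} is a quotient $R=P/Q$, $Q\not\equiv0$, of real polynomials in the real and imaginary parts of the entries, such that
\[
\sigma_n^2/\kappa^2\leqslant R(A)\leqslant\sigma_n^2
\]
for every nonsingular $A\in M_n$ with $Q(A)\ne0$. Thus $\sqrt R$ is a lower bound for $\sigma_n$ that loses at most a factor $\kappa$. By continuity, cancelling a common factor of $P$ and $Q$ preserves this property. The degree of $R$ is $\max\{\deg P,\deg Q\}$ in lowest terms, and $d_n(\kappa)$ denotes the least degree of a rational bound with loss $\kappa$.

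The best estimate for $d_n(\kappa)$ that we can extract from earlier work, for fixed $\kappa$ and large $n$, comes from the trace quotients
\begin{equation}\label{trace}
r_k^2=n^{-1/k}\,\frac{\tr (A^HA)^{1-k}}{\tr (A^HA)^{-k}},
\end{equation}
which Louis and Vempala \cite{LV} use as the step of an accelerated Newton iteration. They have degree at most $2kn$ and loss $n^{1/(2k)}$, so $d_n(\kappa)\leqslant(1+o(1))\,n\log n/\log\kappa$. Yamamoto \cite{Ya} showed that Laguerre's bound is the best one that uses only the first two inverse traces. For $n=2$, our question is essentially the rational approximation of $|x|$, studied by Newman \cite{Ne}.

The closest work is that of Anari, Oveis Gharan, Saberi and Srivastava \cite{AOSS}. They approximate the largest root of a polynomial with $n$ nonnegative roots from its top $k$ coefficients. They achieve a factor $n^{1/k}$ for $k\leqslant\log n$ and $1+O((\log n/k)^2)$ for $k>\log n$, and they prove nearly matching lower bounds. Those lower bounds do not apply here, since a formula of degree $2n$ can already involve every coefficient of the characteristic polynomial of $A^HA$. Their upper bounds use radicals or a search with Chebyshev polynomials, and so do not give rational formulas.

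In this paper we prove that, for every fixed $\kappa>1$,
\[
d_n(\kappa)=(1+o(1))\,\frac{n\log n}{\arccosh\kappa}\qquad(n\to\infty).
\]
Since $\arccosh\kappa>\log\kappa$, the trace quotients are not asymptotically optimal for any fixed $\kappa$. Theorem \ref{thm1} gives this result with error terms. Theorem \ref{thm2} determines $d_n(1+\varepsilon)$ for all $n\geqslant2$ and $0<\varepsilon\leqslant1$ up to a factor $O(\log^5(n/\varepsilon))$, a gap that we do not close. Theorem \ref{thm3} finds the order of the best loss when the degree is a fixed multiple of $n$. These results concern the degree of a formula, and we make no claim about the cost of evaluating it.

Several of our tools are borrowed. Symmetrization and matching of moments are standard in degree lower bounds for Boolean functions \cite{MP,Sh}. Our construction uses a product of Newman's type \cite{Ne}, a dyadic product of Chebyshev polynomials, and the exchange argument familiar from Fekete points.

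\section{Main results}

Throughout this section,
\[
K=\kappa^2,\qquad g=\arccosh\kappa,\qquad L=\log\left(3+\frac1{\kappa-1}\right).
\]
Note that $L>1$ and $2g\geqslant\log K\geqslant e^{-L}$. We use the following three facts.

\emph{Chebyshev's inequality.} Let $T_N$ be the Chebyshev polynomial of degree $N$. If a real polynomial $f$ of degree at most $N$ satisfies $|f|\leqslant1$ on $[-1,1]$, then $|f(x)|\leqslant T_N(|x|)\leqslant(2|x|)^N$ for real $x$ with $|x|\geqslant1$.

\emph{Legendre polynomials.} Let $\Lambda_r(y)$ be the Legendre polynomial of degree $r$ evaluated at $2y-1$. These polynomials are orthogonal on $[0,1]$, and $\int_0^1\Lambda_r^2\,dy=1/(2r+1)$. Laplace's formula \cite{Sz} reads $\Lambda_r(\cosh^2w)=\pi^{-1}\int_0^\pi(\cosh2w+\sinh2w\cos s)^r\,ds$. The expression in parentheses is a convex combination of $e^{2w}$ and $e^{-2w}$, so
\begin{equation}\label{leg}
|\Lambda_r(\cosh^2w)|\leqslant e^{2r|\operatorname{Re}w|}\qquad(w\in\mathbb C).
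\end{equation}
In particular $|\Lambda_r|\leqslant1$ on $[0,1]$, and Markov's inequality gives $|\Lambda_r'|\leqslant2r^2$ there.

\emph{Leading coefficients.} Let $f_1(t,x)$ and $f_2(t,x)\not\equiv0$ be real polynomials. Suppose that for every $x$ with positive coordinates and all sufficiently large $t$,
\[
0\leqslant c(x)f_2(t,x)\leqslant f_1(t,x)\leqslant C(x)f_2(t,x),
\]
where $c(x),C(x)>0$. Then $f_1$ and $f_2$ have the same degree in $t$, as one sees at a point $x$ where neither leading coefficient vanishes. Dividing by that power of $t$ and letting $t\to\infty$ shows that the leading coefficients satisfy the same inequalities. The analogous statement holds for $t\to0^+$ and the lowest coefficients.

We first reduce the problem to one about symmetric polynomials. Write $y_{\max}=\max_iy_i$. A \emph{pair} in $n\geqslant1$ variables consists of real symmetric homogeneous polynomials $p,q$, with $q\not\equiv0$ and $\deg p=\deg q+1$, such that
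\begin{equation}\label{pair}
0\leqslant y_{\max}\,q(y)/K\leqslant p(y)\leqslant y_{\max}\,q(y)\qquad(y\in[0,\infty)^n).
\end{equation}
Its \emph{order} is the largest exponent of a single variable in $p$ or $q$, which is at least $1$. Let $k_n$ be the least order of a pair in $n$ variables, for the given $K$. By H\"older's inequality,
\begin{equation}\label{power}
p=\sum_i y_i^k,\qquad q=\sum_i y_i^{k-1}
\end{equation}
is a pair whenever $K\geqslant n^{1/k}$, so $k_n$ is finite.

\begin{lem}\label{lem1}
For $n\geqslant2$ and $\kappa>1$,
\[
2(k_1+k_2+\cdots+k_n)\leqslant d_n(\kappa)\leqslant2nk_n.
\]
\end{lem}

\begin{proof}
Let $(p,q)$ be a pair of order $k$ in $n$ variables, and put
\begin{equation}\label{formula}
R(A)=\frac{|\det A|^{2k}\,q(\sigma_1^{-2},\dots,\sigma_n^{-2})}{K|\det A|^{2k}\,p(\sigma_1^{-2},\dots,\sigma_n^{-2})}.
\end{equation}
The numerator and denominator are symmetric polynomials of degree at most $nk$ in $\sigma_1^2,\dots,\sigma_n^2$. Expressing them through the coefficients of the characteristic polynomial of $A^HA$ shows that they are polynomials of degree at most $2nk$ in the real and imaginary parts of the entries. By \eqref{pair}, $R$ has loss $\kappa$. This proves the upper bound.

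Now let $P/Q$ be a rational bound with loss $\kappa$ and degree $d$, in lowest terms. By continuity $|P|\leqslant\sigma_n^2|Q|$ on $M_n$, so $P$ vanishes at the real zeros of $Q$. An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zeros \cite[Theorem 4.5.1]{BCR}. Hence no irreducible factor of $Q$ changes sign. We may therefore assume that $0\leqslant\sigma_n^2Q/K\leqslant P\leqslant\sigma_n^2Q$ on all of $M_n$.

Average $P(UAV)$ and $Q(UAV)$ over unitary $U,V$ with respect to Haar measure. The inequalities persist, and the average of $Q$ is not identically zero. On real diagonal matrices the averages are symmetric, and even in each diagonal entry. They are thus symmetric polynomials of degree at most $d/2$ in $x_i=\sigma_i^2$. Replace $x$ by $tx$ and take leading coefficients in $t$. We get nonzero symmetric forms $P_n,Q_n$ with $\deg Q_n+1=\deg P_n\leqslant d/2$ that satisfy the case $j=n$ of
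\begin{equation}\label{min}
0\leqslant\min(x_1,\dots,x_j)\,Q_j/K\leqslant P_j\leqslant\min(x_1,\dots,x_j)\,Q_j\qquad(x\in[0,\infty)^j).
\end{equation}
For $j=n,\dots,2$, let $x_j\to\infty$. Then $P_j$ and $Q_j$ have the same degree $c_j$ in $x_j$, and their leading coefficients $P_{j-1},Q_{j-1}$ satisfy \eqref{min} in $j-1$ variables. Put $c_1=\deg P_1$, so that $c_1+\cdots+c_n=\deg P_n\leqslant d/2$. For every $j$, the polynomials
\[
p=K^{-1}(y_1\cdots y_j)^{c_j}Q_j(y_1^{-1},\dots,y_j^{-1}),\qquad q=(y_1\cdots y_j)^{c_j}P_j(y_1^{-1},\dots,y_j^{-1})
\]
form a pair of order at most $c_j$. Hence $c_j\geqslant k_j$.
\end{proof}

The next three lemmas bound $k_n$ from below.

\begin{lem}\label{lem2}
Let $(p,q)$ be a pair of order $k$ in $n$ variables, and let $j,r$ be positive integers. If some monomial of $q$ has $j$ exponents that are at least $r$, then $k_i\leqslant k-r$ for some $i$ with $j/k\leqslant i\leqslant j$.
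\end{lem}

\begin{proof}
By symmetry we may assume that these exponents belong to $y_1,\dots,y_j$. Replace $y_1,\dots,y_j$ by $ty_1,\dots,ty_j$ and take the leading coefficients of $p$ and $tq$ in $t$. Give the other variables positive values for which the second coefficient does not vanish identically. This yields a pair $(p_j,q_j)$ in $j$ variables, of order at most $k$, with $\deg q_j\geqslant rj$.

For $s=j,\dots,2$, let $y_s\to0^+$. The least exponent $c_s$ of $y_s$ is the same in $p_s$ and $q_s$, and the coefficients of $y_s^{c_s}$ form a pair $(p_{s-1},q_{s-1})$. Put $c_1=\deg q_1$. By symmetry $(y_1\cdots y_s)^{c_s}$ divides $p_s$ and $q_s$. Hence
\[
k\geqslant c_1\geqslant\cdots\geqslant c_j,\qquad c_1+\cdots+c_j=\deg q_j\geqslant rj.
\]
Let $i$ be the number of indices $s$ with $c_s\geqslant r$. Then $rj\leqslant ki+(r-1)j$, so $i\geqslant j/k$. Dividing $p_i$ and $q_i$ by $(y_1\cdots y_i)^r$ gives a pair of order at most $k-r$.
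\end{proof}

\begin{lem}\label{lem3}
Let $(p,q)$ be a pair of order at most $k$ in $n$ variables. Let $d\mu=\phi(y)\,dy$ on $[0,1]$, where $\phi\geqslant1/2$ is continuous, and put
\[
Z=\int q\,d\mu^n,\qquad u(y)=\frac nZ\int q(y,y_2,\dots,y_n)\,d\mu(y_2)\cdots d\mu(y_n).
\]
Then $u$ is a polynomial of degree at most $k$, $u\geqslant0$ on $[0,\infty)$, and $\int u\,d\mu=n$. If $z=\cosh^2w>K$ with $w>0$, then
\[
u(z)\leqslant\frac{2(k+1)^2e^{2kw}}{z/K-1}.
\]
\end{lem}

\begin{proof}
We have $Z>0$, and only the last assertion needs proof. Put $\rho=e^{-2kw}/(2(k+1)^2)$, and let $\nu$ be $\mu$ plus an atom of mass $\rho$ at $z$. On $[0,1]$ define
\[
d\tilde\nu=\Big(\phi(y)+\rho\sum_{r=0}^k(2r+1)\Lambda_r(z)\Lambda_r(y)\Big)dy.
\]
This measure is nonnegative by \eqref{leg}. By orthogonality, $\nu$ and $\tilde\nu$ have the same moments of orders $0,\dots,k$. Since $p\leqslant q$ on $[0,1]^n$,
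\[
\int p\,d\nu^n=\int p\,d\tilde\nu^n\leqslant\int q\,d\tilde\nu^n=\int q\,d\nu^n=Z+Z',
\]
where $Z'$ is the integral of $q$ with respect to $\nu^n$ over the points that have a coordinate equal to $z$. At those points $p\geqslant zq/K$, and elsewhere $p\geqslant0$. Thus $(z/K-1)Z'\leqslant Z$. The points with exactly one coordinate equal to $z$ give $Z'\geqslant\rho\,u(z)Z$, and the assertion follows.
\end{proof}

The measure $\mu$ in Lemma \ref{lem3} is at our disposal. We use Lemma \ref{lem2} to choose it so that $u$ cannot be small on an interval just beyond $K$.

\begin{lem}\label{lem4}
For $0<\eta<1$ there is a constant $C=C(\eta)$ such that, for all $n\geqslant1$ and $\kappa>1$,
\[
\log n\leqslant2(1+3\eta)g\,k_n+CL.
\]
\end{lem}

\begin{proof}
Put $\gamma=(1+3\eta)g$ and $F(n)=ne^{-2\gamma k_n}$. We must show that $F(n)\leqslant e^{CL}$. Replacing $n$ by a maximizer of $F$ on $\{1,\dots,n\}$, we may assume that $F(i)\leqslant F(n)$ for all $i\leqslant n$. Let $(p,q)$ be a pair of order $k=k_n$ in $n$ variables.

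Suppose that a monomial of $q$ has $j\geqslant1$ exponents that are at least $r\geqslant1$. With $i$ as in Lemma \ref{lem2}, we have $(j/k)e^{-2\gamma(k-r)}\leqslant F(i)\leqslant ne^{-2\gamma k}$. Therefore
\begin{equation}\label{Nr}
j\leqslant N_r:=\lfloor kne^{-2\gamma r}\rfloor.
\end{equation}

\emph{Choice of the measure.} For $t\in[-1,1]^k$ let
\[
\phi_t(y)=1+\frac1{8k^3}\sum_{r=1}^kt_r\Lambda_r(y),\qquad Z(t)=\int_{[0,1]^n}q(y)\prod_{i=1}^n\phi_t(y_i)\,dy.
\]
On $[0,1]$ we have $|\phi_t-1|\leqslant1/8$ and $|\phi_t'|\leqslant1/4$. In particular $Z(t)>0$. The moment $\int_0^1y^s\phi_t\,dy$ is affine in $t$, and it does not depend on $t_r$ when $s<r$. By \eqref{Nr}, $Z(t)$ has degree at most $N_r$ in $t_r$.

Fix a point $t\in[-1,1]^k$ that maximizes $Z(t)\prod_r(1-t_r^2)^{N_r}$, where factors with $N_r=0$ are omitted. We claim that, at this point,
\begin{equation}\label{grad}
\left|\frac{\partial Z}{\partial t_r}\right|\leqslant11N_rZ\qquad(1\leqslant r\leqslant k).
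\end{equation}
This is clear if $N_r=0$. Otherwise write $N=N_r$, and let $f$ be $Z$ regarded as a function of the $r$th variable alone. By Chebyshev's inequality and maximality,
\[
f(t_r)\leqslant4^N\max_{|s|\leqslant1/2}f(s)\leqslant(16/3)^N(1-t_r^2)^Nf(t_r).
\]
So $1-t_r^2\geqslant3/16$. The derivative of $f(s)(1-s^2)^N$ vanishes at $t_r$, which gives $|f'(t_r)|/f(t_r)=2N|t_r|/(1-t_r^2)\leqslant11N$. This proves \eqref{grad}.

\emph{Three estimates.} Let $u$ be the polynomial of Lemma \ref{lem3} for $\phi=\phi_t$, and put $U(w)=u(\cosh^2w)$. Note that $0\leqslant\int_0^1u\,dy\leqslant8n/7$. By symmetry, $Z^{-1}\partial Z/\partial t_r=(8k^3)^{-1}\int_0^1u\Lambda_r\,dy$. Hence
\[
\left|\int_0^1u\Lambda_r\,dy\right|\leqslant88k^4ne^{-2\gamma r}\qquad(0\leqslant r\leqslant k).
\]
Expanding $u$ in Legendre polynomials and using \eqref{leg}, we obtain
\begin{equation}\label{disc}
|U(w)|\leqslant88k^4(k+1)^2n\leqslant352k^6n\qquad(|w|\leqslant\gamma).
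\end{equation}

Next apply the divergence theorem on $[0,1]^n$ to the vector field $\big(q(y)\prod_i\phi(y_i)\big)y$. Using Euler's identity for $q$ and dividing by $Z$, we get
\[
\phi(1)u(1)=n+\deg q+\int_0^1y\phi'(y)u(y)\,dy\geqslant n-\frac14\cdot\frac{8n}7=\frac{5n}7.
\]
Since $\phi(1)\leqslant9/8$, it follows that
\begin{equation}\label{centre}
U(0)=u(1)\geqslant n/2.
\end{equation}

Finally, let $S=[(1+\eta)g,(1+2\eta)g]$. The function $\log\cosh$ is convex and vanishes at $0$. So for $w\in S$, the point $z=\cosh^2w$ satisfies $z\geqslant K^{1+\eta}$, and thus $z/K-1\geqslant\eta\log K$. Lemma \ref{lem3} gives
\begin{equation}\label{slit}
|U(w)|\leqslant H:=\frac{8k^2e^{2(1+2\eta)gk}}{\eta\log K}\qquad(w\in S).
\end{equation}

\emph{Conclusion.} Let $\omega\in(0,1)$ be the harmonic measure of $S$ at $0$ in the domain $\{|w|<\gamma\}\setminus S$. By scaling, $\omega$ depends only on $\eta$. Since $U$ is entire, the two-constants theorem \cite[Section 4.3]{Ra} gives
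\[
|U(0)|\leqslant\Big(\max_S|U|\Big)^{\omega}\Big(\max_{|w|\leqslant\gamma}|U|\Big)^{1-\omega}.
\]
By \eqref{disc}, \eqref{centre} and \eqref{slit}, we have $n/2\leqslant H^\omega(352k^6n)^{1-\omega}$, and hence $n\leqslant(704k^6)^{1/\omega}H$. With $c=2+6/\omega$ and a constant $C_1=C_1(\eta)$, this yields
\[
F(n)\leqslant\frac{C_1k^ce^{-2\eta gk}}{\log K}\leqslant\frac{C_1}{\log K}\left(\frac c{2\eta g}\right)^c.
\]
As $2g\geqslant\log K\geqslant e^{-L}$ and $L>1$, the right side is at most $e^{CL}$.
\end{proof}

We turn to the construction of pairs of small order.

\begin{lem}\label{lem5}
Let $0<\eta\leqslant1/4$, $h>0$, $\alpha=\tanh^2h$ and $J=\lceil\log_4(1/\alpha)\rceil$. Let $m\geqslant J/(\eta\sqrt\alpha)$ be an integer. There is $\tau>0$ such that, whenever $\alpha\leqslant z_1\leqslant\cdots\leqslant z_m\leqslant1$, some index $i$ satisfies
\begin{equation}\label{nodes}
\prod_{j\ne i}\frac{z_j}{\sqrt{(z_i-z_j)^2+\tau}}>\frac1{5m}\exp\left(2(1-2\eta)hm+\frac{\eta i}{2J}\right).
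\end{equation}
\end{lem}

\begin{proof}
First suppose that the $z_j$ are distinct and $\tau=0$. Let $v$ be an index that maximizes $v/\sqrt{z_v}$, and put $B=z_v$. Then
\[
v\geqslant m\sqrt B\geqslant J/\eta,\qquad \sqrt{z_i/B}\geqslant i/v\quad(1\leqslant i\leqslant v).
\]
In particular $v>1$, so $B>\alpha$. For $0<c<B$ define
\[
f_{s,c}(x)=T_s\left(\frac{B+c-2x}{B-c}\right)\Big/\,T_s\left(\frac{B+c}{B-c}\right).
\]
The denominator equals $\cosh(2s\artanh\sqrt{c/B})$. Hence $f_{s,c}(0)=1$, $|f_{s,c}|\leqslant1$ on $[0,B]$, and
\[
|f_{s,c}|\leqslant2\exp\big(-2s\artanh\sqrt{c/B}\big)\quad\text{on }[c,B].
\]
Take $s=\lfloor\eta v/J\rfloor\geqslant\eta v/(2J)$ and $s_0=v-1-sJ\geqslant(1-2\eta)v$. The polynomial
\[
f=f_{s_0,\alpha}\prod_{r=1}^Jf_{s,4^{-r}B}
\]
has degree $v-1$, and $f(0)=1$.

Let $i\leqslant v$. By convexity, $v\artanh\sqrt{\alpha/B}\geqslant vh/\sqrt B\geqslant mh$. Also $4^{-r}\leqslant z_i/B\leqslant4^{1-r}$ for some $r\in\{1,\dots,J\}$, and for this $r$ we have $2\artanh2^{-r}\geqslant\sqrt{z_i/B}\geqslant i/v$. Therefore
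\[
|f(z_i)|\leqslant4\exp\left(-2(1-2\eta)hm-\frac{\eta i}{2J}\right).
\]
Lagrange interpolation at $z_1,\dots,z_v$ gives
\[
1=f(0)\leqslant\sum_{i\leqslant v}|f(z_i)|\prod_{j\leqslant v,\ j\ne i}\frac{z_j}{|z_j-z_i|},
\]
so some term is at least $1/m$. The missing factors $z_j/(z_j-z_i)$ with $j>v$ exceed $1$. This proves \eqref{nodes} for $\tau=0$, and hence for all sufficiently small $\tau>0$.

If $z_i=z_j$ for some $j\ne i$, the left side of \eqref{nodes} tends to infinity as $\tau\to0^+$. Now consider, for each $\tau>0$, the set of configurations for which \eqref{nodes} holds for some $i$. These sets are relatively open, they increase as $\tau$ decreases, and they cover the compact set of all configurations. So one $\tau$ works for all configurations.
\end{proof}

\begin{lem}\label{lem6}
Let $0<\eta\leqslant1/4$ and $\kappa_0>1$. There is $C=C(\eta,\kappa_0)$ such that, for $n\geqslant2$ and $1<\kappa\leqslant\kappa_0$, there is a pair in $n$ variables of order at most
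\[
\min\left\{\frac{\log n}{2(1-\eta)(1-3\eta)g}+\frac{CL^5}g,\ \ CnL(L+\log n)\right\},
\]
with $p$ and $q$ positive on $(0,\infty)^n$.
\end{lem}

\begin{proof}
Implied constants in this proof depend only on $\eta$ and $\kappa_0$. Put $h=(1-\eta)g$, take $\alpha$ and $J$ as in Lemma \ref{lem5}, and let
\[
\delta=\frac13\left(1-\frac{\cosh^2h}{\cosh^2g}\right)=\frac{\sinh(g+h)\sinh(g-h)}{3K}.
\]
Then $(1-3\delta)(1-\alpha)=1/K$. Each of $g^2$, $\alpha$ and $\delta$ lies between two positive constant multiples of $\kappa-1$. So $J$, $\log(1/\alpha)$ and $\log(1/\delta)$ are all $O(L)$.

Let $2\leqslant m\leqslant n$ and $\beta\geqslant0$ be integers, and let $\tau>0$. These parameters are chosen below. Let $\theta_1,\dots,\theta_N$ list the numbers $1-2^{-r}$ for integers $0\leqslant r<\lceil\log_2(1/\delta)\rceil$, each repeated $\lceil\log_4(m/\delta)\rceil$ times. Thus $N=O(L(L+\log m))$. Define
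\[
G(x,y)=\big((x-y)^2+\tau xy\big)^\beta\prod_{s=1}^N(x-\theta_sy)^2.
\]
For $0<y\leqslant x$ we have $G(x,y)>0$, and we claim that
\begin{equation}\label{swap}
G(y,x)\leqslant G(x,y),\qquad G(y,x)\leqslant\frac\delta m\,G(x,y)\quad\text{if }y\leqslant(1-\delta)x.
\end{equation}
Indeed, with $t=y/x$, the quotient $G(y,x)/G(x,y)$ is the product of the numbers $(t-\theta_s)^2/(1-\theta_st)^2$, each of which is at most $1$. If $t\leqslant1-\delta$, then $1-2^{-r}\leqslant t\leqslant1-2^{-r-1}$ for one of the listed $r$. Every factor with $\theta_s=1-2^{-r}$ is then at most $1/4$. This proves \eqref{swap}.

Let $\mathbf i=(i_1,\dots,i_m)$ run over the ordered tuples of distinct indices in $\{1,\dots,n\}$, and put
\[
W_{\mathbf i}=\prod_{1\leqslant r<s\leqslant m}G(y_{i_r},y_{i_s}),\qquad q=\sum_{\mathbf i}W_{\mathbf i},\qquad p=\sum_{\mathbf i}y_{i_1}W_{\mathbf i}.
\]
The polynomials $p$ and $q$ are symmetric and homogeneous, and each variable has exponent at most $2(\beta+N)m$. They are positive on $(0,\infty)^n$, because a tuple whose values are nonincreasing has positive weight. Clearly $p\leqslant y_{\max}q$. By homogeneity, symmetry and continuity, it remains to prove that $p\geqslant q/K$ when all $y_i$ are positive and $y_1=y_{\max}=1$.

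Call $\mathbf i$ \emph{misordered} if $y_{i_1}\leqslant(1-\delta)\max_ry_{i_r}$, and \emph{low} if $\max_ry_{i_r}\leqslant1-\alpha$. It suffices to show that each of these two classes has total weight at most $\delta q$, since the other tuples then give
\[
p\geqslant(1-2\delta)(1-\delta)(1-\alpha)q\geqslant q/K.
\]

In a misordered tuple $\mathbf i$, move the first entry of largest value to the front, and call the result $\mathbf i'$. Only factors involving that entry change, and \eqref{swap} gives $W_{\mathbf i}\leqslant(\delta/m)W_{\mathbf i'}$. Each $\mathbf i'$ arises from at most $m$ tuples. So the misordered tuples have total weight at most $\delta q$.

If we take $m=n$ and $\beta=0$, there are no low tuples. We then obtain a pair of order $O(nL(L+\log n))$, which is the second bound.

For the first bound, put $m_0=\lceil C_1L/g\rceil$. We take $C_1=C_1(\eta,\kappa_0)$ large enough that
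\[
m_0\geqslant J/(\eta\sqrt\alpha),\qquad\log(5m_0)\leqslant2\eta hm_0.
\]
If $n<m_0$, the pair just obtained has order $O(L^3/g)$, and we are done. Otherwise take $m=m_0$, take $\tau$ from Lemma \ref{lem5}, and put
\[
\beta=\left\lceil\max\left\{\frac{2NJ\log(1/\alpha)}\eta,\ \frac{\log(nm/\delta)}{4(1-3\eta)hm}\right\}\right\rceil.
\]

Let $\mathbf i$ be low. Sort its values as $x_1\geqslant\cdots\geqslant x_m$, put $z_j=1-x_j$, and let $i$ be given by Lemma \ref{lem5}. Delete the entry corresponding to $x_i$, and put the index $1$, which does not occur in $\mathbf i$, at the front. Call the result $\mathbf i'$. For each $j\ne i$, a factor that is at most $G(\max\{x_i,x_j\},\min\{x_i,x_j\})$ is replaced by $G(1,x_j)$. All other factors are unchanged.

We compare the two parts of $G$ separately. In the first part, a number that is at most $((z_i-z_j)^2+\tau)^\beta$ is replaced by one that is at least $z_j^{2\beta}$. In the second part,
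\[
1-\theta_sx_j\geqslant x_i-\theta_sx_j>0\quad(j>i),\qquad 1-\theta_sx_j\geqslant\alpha\geqslant\alpha(x_j-\theta_sx_i)>0\quad(j<i).
\]
By \eqref{nodes} and the choice of $m$ and $\beta$,
\[
\begin{aligned}
W_{\mathbf i'}&\geqslant\alpha^{2Ni}(5m)^{-2\beta}\exp\left(4\beta(1-2\eta)hm+\frac{\beta\eta i}J\right)W_{\mathbf i}\\
&\geqslant e^{4\beta(1-3\eta)hm}\,W_{\mathbf i}\geqslant\frac{nm}\delta\,W_{\mathbf i}.
\end{aligned}
\]
The tuple $\mathbf i$ is determined by $\mathbf i'$, the deleted index and its position. So each $\mathbf i'$ arises at most $nm$ times, and the low tuples have total weight at most $\delta q$.

Thus $(p,q)$ is a pair. Since $m=O(L/g)$ and $N=O(L^2)$, its order is at most
\[
2(\beta+N)m\leqslant\frac{\log(nm/\delta)}{2(1-3\eta)h}+O(mL^4)=\frac{\log n}{2(1-\eta)(1-3\eta)g}+O\left(\frac{L^5}g\right).\qedhere
\]
\end{proof}

\begin{thm}\label{thm1}
Let $0<\eta<1$ and $\kappa_0>1$. There is $C=C(\eta,\kappa_0)$ such that, for all $n\geqslant2$ and $1<\kappa\leqslant\kappa_0$,
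\[
(1-\eta)\log n-CL\leqslant\frac{\arccosh\kappa}n\,d_n(\kappa)\leqslant(1+\eta)\log n+CL^5,
\]
where $L=\log(3+1/(\kappa-1))$. The upper bound is achieved by a formula whose denominator vanishes at no nonsingular matrix. In particular, for every fixed $\kappa>1$,
\[
\lim_{n\to\infty}\frac{d_n(\kappa)}{n\log n}=\frac1{\arccosh\kappa}.
\]
\end{thm}

\begin{proof}
Choose $\eta'\in(0,1/4]$ so small that $(1+3\eta')^{-1}\geqslant1-\eta$ and $(1-\eta')^{-1}(1-3\eta')^{-1}\leqslant1+\eta$. Lemma \ref{lem1} and Lemma \ref{lem4}, applied with $\eta'$, give
\[
g\,d_n(\kappa)\geqslant2g\sum_{j=1}^nk_j\geqslant\frac{\log n!-C(\eta')nL}{1+3\eta'}.
\]
Since $\log n!\geqslant n\log n-n$, the lower bound follows. For the upper bound, apply Lemma \ref{lem6} with $\eta'$ and insert the resulting pair in \eqref{formula}. The denominator is positive at every nonsingular matrix, because $p>0$ on $(0,\infty)^n$. The limit follows by letting $n\to\infty$ and then $\eta\to0$.
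\end{proof}

Theorem \ref{thm1} is asymptotically exact for bounded $\kappa$ whenever $L=o((\log n)^{1/5})$. The next result allows arbitrarily high accuracy. Up to logarithmic factors, the degree grows like $\varepsilon^{-1/2}$ until $\varepsilon$ reaches $n^{-2}$, and then stops growing.

\begin{thm}\label{thm2}
There are absolute constants $c,C>0$ such that, for $n\geqslant2$ and $0<\varepsilon\leqslant1$,
\[
c\,n\min\{n,\varepsilon^{-1/2}\}\leqslant d_n(1+\varepsilon)\leqslant C\,n\min\{n,\varepsilon^{-1/2}\}\log^5(n/\varepsilon).
\]
\end{thm}

\begin{proof}
Here $1/g=O(\varepsilon^{-1/2})$ and $L=O(\log(n/\varepsilon))$. The upper bound follows from Lemma \ref{lem1} and Lemma \ref{lem6} with $\eta=1/4$ and $\kappa_0=2$.

For the lower bound, take a pair of order $k=k_j$ in $j$ variables, and multiply both polynomials by $(y_1\cdots y_j)^k$. The new pair $(p,q)$ has order $2k$, and $D=\deg q\geqslant jk$. Put $Z=\int_{[0,1]^j}q\,dy$. By homogeneity $\int_{[0,t]^j}q\,dy=t^{D+j}Z$, so
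\[
K\int_{[0,1]^j}p\,dy\geqslant\int_{[0,1]^j}y_{\max}\,q\,dy=\frac{D+j}{D+j+1}\,Z\geqslant\left(1-\frac1{jk}\right)Z.
\]
The Gauss--Legendre rule on $[0,1]$ with $k+1$ nodes has positive weights and is exact up to degree $2k+1$. Let $\xi$ be its largest node. Applying the rule in each variable and using \eqref{pair}, we get $\int_{[0,1]^j}p\,dy\leqslant\xi Z$. Therefore
\[
1-\xi\leqslant K-1+\frac1{jk}\leqslant3\varepsilon+\frac1{jk}.
\]
By Bruns' inequality \cite[Theorem 6.21.2]{Sz}, we have $\xi=\cos^2(\vartheta/2)$ with $\pi/(2k+3)\leqslant\vartheta\leqslant\pi$. Hence $1-\xi\geqslant(2k+3)^{-2}\geqslant1/(25k^2)$. So at least one of $3\varepsilon$ and $1/(jk)$ is at least $1/(50k^2)$, that is,
\[
k_j\geqslant\min\{j/50,\ (150\varepsilon)^{-1/2}\}.
\]
Summing over $n/2\leqslant j\leqslant n$ and applying Lemma \ref{lem1} completes the proof.
\end{proof}

For degrees proportional to $n$, the best power of $n$ in the loss improves only at the integer multiples of $2n$.

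\begin{thm}\label{thm3}
Let $n\geqslant2$. Every rational bound with finite loss has degree at least $2n$. Let $\lambda\geqslant1$ and $k=\lfloor\lambda\rfloor$. Every rational bound with loss $\kappa$ and degree at most $2\lambda n$ satisfies
\[
\kappa\geqslant\frac1{31}\left(1-\frac\lambda{k+1}\right)^{1/(2k)}n^{1/(2k)},
\]
and the bound \eqref{trace} has degree at most $2\lambda n$ and loss $n^{1/(2k)}$.
\end{thm}

\begin{proof}
The first assertion follows from Lemma \ref{lem1}, since every $k_j\geqslant1$. The last follows by inserting \eqref{power} in \eqref{formula} with $K=n^{1/k}$.

Suppose that there is a pair of order at most $k$ in $j$ variables, and apply Lemma \ref{lem3} with $\phi=1$. Since $e^{2w}\leqslant4\cosh^2w$, we have
\[
0\leqslant u\leqslant2(k+1)^2(12K)^k\leqslant(96K)^k\quad\text{on }[2K,3K].
\]
The increasing affine map of $[2K,3K]$ onto $[-1,1]$ sends $[0,1]$ into $[-5,-1]$. By Chebyshev's inequality,
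\[
j=\int_0^1u\,dy\leqslant(960K)^k.
\]
Thus $k_j\geqslant k+1$ for all $j>(960K)^k$. Lemma \ref{lem1} now gives $\lambda n\geqslant(k+1)\big(n-(960K)^k\big)$. The stated inequality follows, because $K=\kappa^2$ and $960<31^2$.
\end{proof}

\section{Numerical examples}

The first two examples compare the bounds of the introduction with $r_1=1/\|A^{-1}\|_F$. By Theorem \ref{thm3}, $r_1^2$ has the least degree for which a finite loss is possible.

\begin{ex}\label{ex1}
Let $n\geqslant3$, $t>1$ and $A=\diag(t,1,\dots,1)$, so that $\sigma_n=1$. Both $|\det A|^2$ and $\det(A^HA-l_0^2I_n)$ are at most $t^2$. In the formulas for $l,l_0,a,l_1,b$, the amount subtracted from $\|A\|_F^2=t^2+n-1$ is at most $n$. Hence
\[
\max\{l,l_0,a,l_1,b\}^2\leqslant2t^2\left(\frac{n-1}{t^2-1}\right)^{n-1}\longrightarrow0\qquad(t\to\infty).
\]
For $n=3$ and $t=100$, all five bounds are below $0.029$, while $r_1=0.7071$.

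After clearing fractions, $l_0^2$ has a numerator of degree $2(n^2-n+1)$. By Theorem \ref{thm2}, for large $n$ this degree would suffice for a loss of $1+O(n^{-2}\log^{10}n)$ on all of $M_n$.
\end{ex}

\begin{ex}
Take the matrix of \cite[Example 3]{Xu},
\[
A=\begin{bmatrix}3&2&0\\1&9&5\\0&5&7\end{bmatrix}.
\]
The characteristic polynomial of $A^HA$ is $x^3-194x^2+3330x-10000$, and $\sigma_3=1.9619$. The values reported in \cite{Xu} are
\[
a=1.0367,\qquad l_1=1.3434,\qquad b=1.3455,
\]
whereas $r_1=100/\sqrt{3330}=1.7329$.
\end{ex}

The last example compares the trace quotients with the optimal formulas.

\begin{ex}
The trace quotient \eqref{trace} loses exactly the factor $n^{1/(2k)}$ at $A=I_n$, so it needs $k=\lceil\log n/(2\log\kappa)\rceil$ to reach loss $\kappa$. The table gives the limits of $2kn/(n\log n)$ and $d_n(\kappa)/(n\log n)$ as $n\to\infty$.
\[
\begin{array}{c|c|c}
\kappa&\text{trace quotient: }1/\log\kappa&\text{Theorem \ref{thm1}: }1/\arccosh\kappa\\\hline
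2&1.443&0.759\\
1.1&10.49&2.254\\
1.01&100.5&7.077
\end{array}
\]
\end{ex}

\end{document}
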